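# Non-Linear Predictive Modelling with Aggregated Data: Aggregation Hides at Most a Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a target $y(t)=g(x(t))+\epsilon(t)$ and its features are published only as window averages, each variable with its own period. Bhowmik, Ghosh and Koyejo gave frequency domain guarantees for linear $g$ and left the non-linear case open. There the obstacle is the ecological fallacy: the average response depends on unobserved variation of the features inside each window. We show that for stationary Gaussian features with an unknown spectrum satisfying a positivity condition, the aggregates determine $g$ up to an additive polynomial, whatever the periods. They determine $g$ exactly if it grows more slowly than quadratically, or if no feature period is commensurate with the target period. For commensurate periods we characterise the exceptions completely. We also find the minimax generalisation error for $\alpha$-smooth $g$ from $N$ locations. It is $(\log N)^{-\alpha+o(1)}$ for almost all periods, and $(\log N)^{-\min(\alpha,2)+o(1)}$ if some feature period is commensurate with the target period.

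## 1 Introduction

Economic, climate and health variables are usually released as averages, on calendars that differ between variables. The relationships of interest hold at the individual level and are often non-linear. Crop damage, for example, responds to the current temperature, and two months with the same mean temperature can cause very different damage.

Bhowmik, Ghosh and Koyejo [1] asked whether individual-level models can provably be learned from such data. Their method rests on the fact that averaging and the Fourier transform both preserve linear relationships. Neither preserves a non-linear one. For Gaussian features, low frequency information reveals only a Gaussian blur of $g$. The width of the blur is the instantaneous covariance of the features, which aliasing makes impossible to recover from the aggregated features alone. An exponential link, for instance, is left with an unknown factor.

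We show that the non-linearity supplies the missing information. Conditioning on a step in the features at a window boundary produces a transient inside the next window. A non-linear target records the moments of this transient, and its initial slope is the missing covariance. This works in just the directions needed to remove the blur, apart from a polynomial remainder.

### 1.1 Contributions

1. We prove that aggregated data determine $g$ up to a polynomial, for all periods (Theorem 1). No individual-level sample, band limit or parametric spectrum is needed. Bounded functions, Lipschitz functions and single-index models with non-polynomial links are determined exactly.
2. We prove matching converses (Theorem 2). In particular, every $g$ is identified if and only if no feature period is commensurate with the target period. Non-uniform aggregation, the main difficulty in [1], can therefore be an advantage.
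3. We give estimators and lower bounds with the same exponent for the generalisation error (Theorem 3).
4. We extend identification to spatial grids (Theorem 4), and show that the positivity condition cannot be dropped (Proposition 5).

### 1.2 Related Work

Regression from discrete records of continuous-time processes has mainly been studied for linear models, either under conditions that limit aliasing [1, 2] or with parametric dynamics [3]. Work on non-linear relationships has emphasised that temporal aggregation makes them look linear [4, 5].

Epidemiologists know that ecological bias is governed by within-group variation, and correct for it using outside information on that variation [6, 7, 8]. The closest identification result we know is due to Stoker [9]: an individual-level function is determined by its means over a known, complete family of distributions. In our setting the family is unknown. Recent work gives bounds [10], identification under coarsening at random [11], and a spectral theory of zonal correlations [12]. Learning from aggregate labels [13] assumes that individual features are observed.

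Blurring of a regression function also arises with Berkson errors, where it can be removed using a known error law [14] or an instrument [15]. Logarithmic rates are familiar from Gaussian deconvolution [16], and our first lower bound uses the usual oscillating perturbation.

Three other ideas used here have precedents. Correlation with Gaussian inputs identifies non-linear systems [17], higher moments can detect aliasing [18], and irrationality helps in boxcar deconvolution [19].

## 2 Preliminaries

Primes denote a second model, and dots denote time derivatives. Functions equal almost everywhere are not distinguished. A measurable $g:\mathbb R^d\to\mathbb R$ has **exponential growth** if $|g(x)|\le Ce^{C|x|}$. Its **Gaussian smoothing** with covariance $\Sigma\succeq0$ is
$$\Gamma_\Sigma g(\mu)=E\,g(\mu+Z),\qquad Z\sim N(0,\Sigma).$$
We use the following standard facts.

1. $\Gamma_\Sigma$ preserves exponential growth, commutes with translations and is a bijection on polynomials. Also $\Gamma_\Sigma\Gamma_\Theta=\Gamma_{\Sigma+\Theta}$.
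2. If $\Sigma\succ0$, then $\Gamma_\Sigma$ is injective and $\Gamma_\Sigma g$ is entire. If also $|g|\le M$, then $|\Gamma_\Sigma g(z)|\le M\exp(\frac12\operatorname{Im}z^\top\Sigma^{-1}\operatorname{Im}z)$.
3. (Cameron–Martin) If $(Z,v)$ is centred and jointly Gaussian, then $E[g(Z)e^v]=E[e^v]\,\Gamma_\Sigma g(E[Zv])$.

A vector $u\in\mathbb R^d$ is a **polynomial direction** of $g$ if the distributional derivative $\partial_ug$ is a polynomial and $\partial_u^2g\ne0$. Thus $x_1^2+\sin x_2$ has a polynomial direction, while $x_1^2\sin x_2$ has none.

If $u$ is a polynomial direction, then $g$ is a polynomial of degree at least two on almost every line parallel to $u$. So a function with $g(x)=o(|x|^2)$ has none. Neither does $h(b^\top x)$ when $h$ is not a polynomial.

## 3 Problem Setup

Let $x(t)\in\mathbb R^d$ be a centred stationary Gaussian process with continuous autocovariance $\rho(t)=E[x(t)x(0)^\top]$. The target is
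$$y(t)=g(x(t))+\epsilon(t).$$
Here $g$ has exponential growth, all processes are jointly measurable, $\sup_tE\epsilon(t)^2<\infty$, and $E[\epsilon(t)\mid x]=0$ given the whole feature path. The noise is otherwise arbitrary, so binary targets are included. All of $\rho$, $g$ and the noise law are unknown.

We assume that $\rho$ is integrable, and put
$$\Sigma=\rho(0),\qquad S=\int\rho,\qquad R=\tfrac12\,\rho*\operatorname{sgn},\qquad A(t)=\tfrac12\int_{-t}^t\rho,\qquad G=\Gamma_\Sigma g.$$
Then $\dot R=\rho$, and $A$ is the symmetric part of $R$. Let $T_0$ be the aggregation period of the target. A **model** is a triple $(\rho,g,\epsilon)$ as above which satisfies:

- **(A1)** $S\succ0$.
- **(A2)** $A(t)\succ0$ for $0<t\le T_0$.

Condition (A1) says that the features have power at frequency zero, and it implies $\Sigma\succ0$. Condition (A2) says that the covariance of $\int_0^tx$, whose derivative is $2A(t)$, increases over one target window. Since $A(t)/t\to\Sigma$, it gives
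$$A(t)\succeq ctI\quad\text{on }[0,T_0].\tag{1}$$

Given (A1), condition (A2) holds for every process when $T_0$ is small. It holds for *every* $T_0$ if each combination $u^\top x$ has non-negative autocovariance, a sign condition that [1] builds into its definition of a stationary signal.

Predictors are judged on individual-level data, by the excess generalisation error
$$\mathcal E(\hat g)=E(\hat g(x(t))-y(t))^2-E(g(x(t))-y(t))^2=\int(\hat g-g)^2\,dN(0,\Sigma).$$

### 3.1 Data Aggregation in Time Series

For known periods $T_0,\dots,T_d>0$ we observe
$$\bar y[k]=\frac1{T_0}\int_{kT_0}^{(k+1)T_0}y,\qquad \bar x_i[k]=\frac1{T_i}\int_{kT_i}^{(k+1)T_i}x_i,\qquad k\in\mathbb Z.$$
Two models are **equivalent** if their aggregates have the same joint law. We call $g$ **identified** if every model equivalent to one with regression function $g$ has $g'=g$.

## 4 Frequency Domain Identification and Estimation

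### 4.1 Representation of Aggregated Data

Call $\phi:\mathbb R\to\mathbb R^d$ a *step function* if each $\phi_i$ is constant on the windows of feature $i$. If $\phi$ has compact support, then $v_\phi=\int\phi^\top x$ is observed, and Fact 3 gives
$$\frac{E[\bar y[k]e^{v_\phi}]}{E[e^{v_\phi}]}=\frac1{T_0}\int_{kT_0}^{(k+1)T_0}G(\rho*\phi),\qquad E[\bar x_i[0]v_\phi]=\frac1{T_i}\int_0^{T_i}(\rho*\phi)_i.\tag{2}$$
By truncation and dominated convergence, the law of the data determines the right-hand sides for all bounded step functions.

Take $\phi(t)=u+\frac12\operatorname{sgn}(t)w$, so that $\rho*\phi=Su+Rw$. Since $S$ is invertible, the data determine $S$ and the entire function
$$H(\mu,w)=\frac1{T_0}\int_0^{T_0}G(\mu+R(t)w)\,dt.\tag{3}$$
In particular they determine $G=H(\cdot,0)$.

We now take frequencies in *feature space*. The function $H(\cdot,w)$ is obtained from $G$ by a linear filter with transfer function $T_0^{-1}\int_0^{T_0}e^{i\xi^\top R(t)w}dt$. The behaviour of this filter for large $w$ reveals $\Sigma$, but only at frequencies that $G$ contains. For example, when $d=1$ and $g(x)=e^x$,
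$$sT_0\,\frac{H(0,-s)}{G(0)}=s\int_0^{T_0}e^{-sA(t)}dt\longrightarrow\frac1\Sigma\qquad(s\to\infty).$$
The argument fails only at $\xi=0$, the frequency of polynomials.

### 4.2 Identification

**Theorem 1.** *Let the periods be arbitrary, and let $(\rho,g,\epsilon)$ and $(\rho',g',\epsilon')$ be equivalent models.*

*(a) The difference $g-g'$ is a polynomial.*

*(b) If $g$ has no polynomial direction, then $g=g'$. In particular, every $g(x)=o(|x|^2)$ is identified.*

*(c) If $T_i/T_0$ is irrational for every $i\ge1$, then $g=g'$.*

The exceptions in (b) and (c) do occur.

**Theorem 2.** *If every $T_i/T_0$ is rational, then $g$ is identified if and only if it has no polynomial direction. If $T_1/T_0$ is rational, then $g(x)=x_1^2$ is not identified, whatever the other periods.*

### 4.3 Estimation Algorithm and Generalisation Error

As in [1, Theorem 2], suppose that data come from $N$ independent locations. At each we observe the aggregates whose windows lie in $[-N,N]$.

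For $\alpha>0$, let $\mathcal M$ be the class of models in which $g$ has Hölder norm $\|g\|_{C^\alpha}\le M$ (including the supremum norm), $\rho$ is $C^2$, and
$$\|\rho(t)\|\le Me^{-|t|/M},\quad\|\ddot\rho\|\le M,\quad S\succeq I/M,\quad A(t)\succeq tI/M\text{ on }[0,T_0],\quad E[\epsilon(t)^2\mid x]\le M.$$
Write $K(u,w)=H(Su,w)$, and let $\mathcal E_N^*=\inf_{\hat g}\sup_{\mathcal M}E\,\mathcal E(\hat g)$.

**Algorithm 1** (exponentially weighted averages)

1. Put $L=c_0\log N$, where $c_0$ is a small constant depending on $\mathcal M$. At location $j$, compute $v^j(u,w)=v_\phi$ for $\phi=u+\frac12\operatorname{sgn}(t)w$, restricted to the windows inside $[-L,L]$.
2. For $(u,w)\in[-1,1]^{2d}$ compute the following, and clip $\hat K$ to $[-M,M]$:
$$\hat K(u,w)=\frac{\sum_j\bar y^j[0]e^{v^j(u,w)}}{\sum_je^{v^j(u,w)}},\qquad\hat S_{ab}=\frac1N\sum_j\bar x_a^j[0]\,v^j(e_b,0).$$
3. Choose a model in $\mathcal M$ that minimises $\|\hat K-K\|_{L^1([-1,1]^{2d})}+\|\hat S-S\|$ to within $1/N$. Return its regression function.

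The choice in step 3 is made measurable by searching a countable set that is dense for this distance.

Call a real number $\vartheta$ *Diophantine* if there are $c,\nu>0$ with $|q\vartheta-p|\ge cq^{-\nu}$ for all integers $p$ and $q\ge1$. Almost every real number is Diophantine.

**Theorem 3.** *Fix $d,\alpha$ and the periods, and let $M$ be sufficiently large.*

*(a) For all periods, Algorithm 1 satisfies $\sup_{\mathcal M}E\,\mathcal E(\hat g)\le(\log N)^{-\min(\alpha,2)+o(1)}$, and $\mathcal E_N^*\ge c(\log N)^{-\alpha}$.*

*(b) If some $T_0/T_i$, $i\ge1$, is rational, then $\mathcal E_N^*=(\log N)^{-\min(\alpha,2)+o(1)}$.*

*(c) If every $T_0/T_i$, $i\ge1$, is Diophantine, then $\mathcal E_N^*=(\log N)^{-\alpha+o(1)}$.*

So the error tends to zero at fixed periods, with no aliasing floor. The lower bound in (a) holds even when $\rho$ is known. For $\alpha\le2$, ignorance of the spectrum therefore costs nothing in the exponent. The saturation in (b) comes from bounded functions that look quadratic over the range of the data.

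## 5 Discussion and Extensions

### 5.1 Multi-dimensional Aggregation

Let $t\in\mathbb R^p$, and let each variable be averaged over its own axis-parallel rectangular grid with a vertex at the origin. Let the target cell be $\prod_j[0,\tau_j]$. Write $\rho_j(t_j)$ for the integral of $\rho$ over the other coordinates.

**Theorem 4.** *Consider models in which $\|\rho(t)\|\le C(1+|t|)^{-p-1}$, $S\succ0$, and each $\rho_j$ satisfies (A2) on $(0,\tau_j]$. Then parts (a) and (b) of Theorem 1 hold.*

### 5.2 The Positivity Condition

Identification can fail as soon as $A$ touches zero.

**Proposition 5.** *Let $d=1$ and $T_0=T_1=2$. There are covariances $\rho,\rho'$ satisfying (A1), with $A,A'\ge0$ on $[0,\infty)$ and $\theta=\rho(0)-\rho'(0)>0$, that have the following property. For every $g$, suitable noises make $(\rho,g)$ and $(\rho',\Gamma_\theta g)$ equivalent.*

### 5.3 Limitations

Unlike the linear theory of [1], our results require Gaussian features. Algorithm 1 is not claimed to be computationally efficient. The converses and lower bounds use conditionally centred noise that is neither stationary nor independent of the features. Stronger assumptions on the noise might identify polynomials as well.

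## 6 Conclusion

For stationary Gaussian features satisfying (A1) and (A2), window averages determine a non-linear individual-level model up to a polynomial, and incommensurate reporting periods remove even that ambiguity. Learning is possible at fixed periods, at logarithmic rates whose exponents are given by Theorem 3. It remains open which non-Gaussian processes share these properties.

# Supplement

## I Proof of Theorem 1

By Section 4.1, $S=S'$, $G=G'$ and $H=H'$. Put $\Delta=\Sigma'-\Sigma$. We use two facts about an ideal $\mathcal I\subset\mathbb C[\xi_1,\dots,\xi_d]$ [20].

- *Krull's intersection theorem.* Let $\mathfrak m$ be the ideal of polynomials vanishing at $\xi_0$. If $f\in\mathcal I+\mathfrak m^j$ for all $j$, then $qf\in\mathcal I$ for some polynomial $q$ with $q(\xi_0)=1$.
- *Nullstellensatz.* An ideal with no common zero outside the origin contains all monomials of sufficiently high degree.

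**Lemma 1.** *Every coordinate of $\Delta\nabla G$ is a polynomial.*

*Proof.* Let $\mathcal I$ be the ideal of polynomials $f$ with $f(\nabla)G=0$. Differentiating $H(\mu,sw)=H'(\mu,sw)$ at $s=0$ shows that
$$\int_0^{T_0}\big[(\xi^\top R(t)w)^k-(\xi^\top R'(t)w)^k\big]dt\in\mathcal I\qquad(k\ge0,\ w\in\mathbb C^d).\tag{4}$$

Fix $\xi_0\in\mathbb C^d\setminus\{0\}$ and $j\ge1$. For $F$ holomorphic near $\xi_0$, let $[F]$ be the class of its Taylor polynomial of degree less than $j$ in the finite-dimensional algebra $\mathbb C[\xi]/(\mathcal I+\mathfrak m^j)$. The map $F\mapsto[F]$ is a ring homomorphism, and it is continuous under uniform convergence near $\xi_0$.

Write $\xi^\top R(t)w=b+a(t)$, where $b=\xi^\top R(0)w$. At $(\xi,w)=(\xi_0,\bar\xi_0)$, (1) gives $\operatorname{Re}a(t)=\xi_0^\top A(t)\bar\xi_0\ge ct$. Since $\|R(t)-R(0)\|\le Ct$, such a bound persists for $(\xi,w)$ in a neighbourhood of that point, in both models.

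Fix $w$ near $\bar\xi_0$. Substituting $t=\tau/s$ and using dominated convergence,
$$\Lambda_s(\xi):=s\int_0^{T_0}e^{-sa(t)}dt\longrightarrow\frac1{\xi^\top\Sigma w}\qquad(s\to\infty),\tag{5}$$
uniformly near $\xi_0$.

Summing the exponential series in (4) gives $[e^{-sb}\Lambda_s]=[e^{-sb'}\Lambda'_s]$. Hence, for large $s$,
$$U_s:=[e^{s(b-b')}]=[\Lambda_s/\Lambda_s']\longrightarrow U:=\left[\frac{\xi^\top\Sigma'w}{\xi^\top\Sigma w}\right].$$
The limit $U$ is invertible, and $U_{2s}=U_s^2$ gives $U=U^2$. So $U=1$, that is, $\xi^\top\Delta w\in\mathcal I+\mathfrak m^j$. By linearity this holds for all $w$.

Now fix any $w$, and consider the ideal $\{q:q(\xi)\,\xi^\top\Delta w\in\mathcal I\}$. By Krull's theorem, no $\xi_0\ne0$ is a common zero of it. It therefore contains all monomials of high degree. So all derivatives of high order of $w^\top\Delta\nabla G$ vanish. ∎

**Lemma 2.** *$g$ and $G$ have the same polynomial directions.*

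*Proof.* The derivative $\partial_ug$ is a polynomial exactly when $g-f$ is invariant under translation along $u$ for some polynomial $f$. By Facts 1 and 2, this holds exactly when $G-\Gamma_\Sigma f$ is invariant. In that case $\partial_u^2g=\partial_u^2f$ and $\partial_u^2G=\Gamma_\Sigma\partial_u^2f$, so they vanish together. ∎

*Part (a).* Let $V$ be the range of $\Delta$. Write $\Delta=\Delta_+-\Delta_-$, where $\Delta_\pm\succeq0$ have ranges in $V$. Put $\Theta=\Sigma+\Delta_+=\Sigma'+\Delta_-$. Then
$$\Gamma_\Theta(g-g')=(\Gamma_{\Delta_+}G-G)-(\Gamma_{\Delta_-}G-G).\tag{6}$$
By Lemma 1,
$$G(\mu+u)-G(\mu)=\int_0^1u^\top\nabla G(\mu+\theta u)\,d\theta$$
is a polynomial in $(\mu,u)\in\mathbb R^d\times V$. Averaging over $u\sim N(0,\Delta_\pm)$ shows that both brackets in (6) are polynomials. Facts 1 and 2 now give (a).

*Part (b).* By Lemmas 1 and 2, $\partial_u^2G=0$ for all $u\in V$. So $G(\mu+u)-G(\mu)=u^\top\nabla G(\mu)$, which has mean zero. Both brackets in (6) vanish, and $g=g'$.

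*Part (c).* Apply (2) to $\phi(t)=u+\frac s2\operatorname{sgn}(t-lT_i)e_i$, and differentiate at $s=0$. For each $\mu$, the function
$$h(t)=\nabla G(\mu)^\top(R'(t)-R(t))e_i$$
then has integral zero over $[\tau,\tau+T_0]$ for every $\tau=kT_0-lT_i$. These values of $\tau$ are dense, so $h$ is periodic. Both $R$ and $R'$ tend to $S/2$ at $+\infty$, so $h=0$.

Thus $\dot h(0)=\nabla G(\mu)^\top\Delta e_i=0$ for all $i$. So $G$ is constant along $V$, and (6) again gives $g=g'$. ∎

## II Proof of Theorem 2

**Lemma 3 (matching the noise).** *Suppose that the aggregates $\bar x$ of $x$ and of $x'$ have the same law. Regard $m(t)=E[g(x(t))\mid\bar x]$ and the corresponding $m'(t)$ as functions of these aggregates, and let $\bar m[k],\bar m'[k]$ be their averages over target windows. There are admissible noises such that, for each finite set $\mathcal K$, the two laws of $(\bar x,(\bar y[k])_{k\in\mathcal K})$ have Kullback–Leibler divergence at most*
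$$\tfrac12\sum_{k\in\mathcal K}E(\bar m[k]-\bar m'[k])^2.$$
*If $|g|,|g'|\le1$, the conditional noise variances are at most $5$.*

*Proof.* Couple $x$ and $x'$ so that they have the same aggregates and are conditionally independent given them. Let $\gamma(t)$ be constant on target windows, with standard normal values independent of each other and of $(x,x')$. Put
$$\epsilon=g'(x')-m'+\gamma,\qquad\epsilon'=g(x)-m+\gamma.$$
Conditional independence gives $E[\epsilon(t)\mid x]=E[\epsilon'(t)\mid x']=0$.

With $W=g(x)-m+g'(x')-m'$, we have $y=W+m+\gamma$ and $y'=W+m'+\gamma$. Given $(x,x')$, the aggregated targets are Gaussian with identity covariance, and their means differ by $\bar m-\bar m'$. The data processing inequality gives the bound. ∎

Let $\varrho(t)=(1-2|t|)_+^2$. The Fourier transform of $(1-|t|)_+^2$ is $4(\omega-\sin\omega)/\omega^3$, so $\hat\varrho\asymp(1+\omega^2)^{-1}$.

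Hence $\rho_0=\varrho*\varrho$ is a $C^2$ covariance, positive on $(-1,1)$ and zero elsewhere, with $\hat\rho_0\asymp(1+\omega^2)^{-2}$. If we add an even smooth function supported in $(-1,1)$ and small in $C^4$, the result is still a covariance satisfying (A1) and (A2). Write $a_i(t)=\int_0^t\rho_i$.

**Lemma 4.** *For every $n$ there are two such perturbations $\rho_1,\rho_1'$ of $\rho_0$, with $\theta=\rho_1(0)-\rho_1'(0)>0$ and $a_1(1)=a_1'(1)$, such that*
$$\int_0^1f(a_0,a_1)\,dt=\int_0^1f(a_0,a_1')\,dt$$
*for every polynomial $f$ of degree at most $n$.*

*Proof.* Let $\mathcal D$ be the space of odd smooth functions supported in $0<|t|<1$. Put $a_1=a_0+b$ for a small non-zero $b\in\mathcal D$.

No non-zero polynomial in $(a_0,b)$ vanishes identically on $(0,1)$. Otherwise, dividing by a power of $b$ gives a polynomial $q$ with $q(\cdot,0)\not\equiv0$ and $q(a_0,b)=0$ wherever $b\ne0$. Then $q(a_0(t),0)=O(|b(t)|)$ on a component of $\{b\ne0\}$. It would vanish to infinite order at an endpoint of that component, which is impossible because $\dot a_0>0$ there.

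So the functions $ja_0^ia_1^{j-1}$, for $j\ge1$ and $i+j\le n$, are linearly independent. The map
$$h\mapsto\Big(\int_0^1a_0^i(a_1+h)^j\Big)_{j\ge1,\ i+j\le n}$$
therefore has invertible derivative at $0$ on some finite-dimensional subspace of $\mathcal D$.

Fix an odd smooth $h_0$ supported in $(-1,1)$ with $\dot h_0(0)=-1$. For small $\theta>0$, the implicit function theorem gives a small $h_\theta$ in that subspace such that $a_1'=a_1+\theta h_0+h_\theta$ has the same integrals as $a_1$. ∎

*Proof of Theorem 2.* One direction is Theorem 1(b). For the other, rescale time so that all periods are even integers. Let $u$ be a unit polynomial direction of $g$, and put $\Pi=I-uu^\top$. Apply Lemma 4 with $n=1+\deg\partial_ug$, and set
$$\rho=\rho_0\Pi+\rho_1uu^\top,\qquad\rho'=\rho_0\Pi+\rho_1'uu^\top,\qquad g'=\Gamma_{\theta uu^\top}g.$$
Then $S=S'$ and $G=G'$. Moreover, $G(\mu)-G(\Pi\mu)$ is a polynomial of degree at most $n$.

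Suppose a step function $\phi$ takes the values $\phi_-$ and $\phi_+$ on the two sides of the point $2k$. For $|t|\le1$,
$$\rho*\phi(2k+t)=\tfrac12S(\phi_++\phi_-)+\big(a_0(t)\Pi+a_1(t)uu^\top\big)(\phi_+-\phi_-).\tag{7}$$
The $\Pi$-component of (7) is the same in both models. By Lemma 4 and the oddness of the $a_i$, both $\rho*\phi$ and $G(\rho*\phi)$ have the same integrals in the two models over each interval $[l,l+1]$, $l\in\mathbb Z$.

So the variances $\int\phi^\top(\rho*\phi)$ of $v_\phi$ agree, and the feature aggregates have the same law. By (2), $E[(\bar m[k]-\bar m'[k])e^{v_\phi}]=0$ for all compactly supported $\phi$. These exponentials span a dense subspace of the square-integrable functions of $\bar x$. Hence $\bar m=\bar m'$, and Lemma 3 makes the models equivalent.

If $g$ has degree $k\ge2$ along $u$, then $\partial_u^{k-2}(g'-g)=\frac\theta2\partial_u^kg\ne0$. So $g'\ne g$.

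For $g=x_1^2$, take $u=e_1$, which gives $g'=x_1^2+\theta$. The other coordinates are independent of $x_1$, have the same law in both models, and do not enter $G$. So only $T_0$ and $T_1$ need to be even integers. ∎

## III Upper Bounds in Theorem 3

Fix a small $\eta>0$, and let $N$ be large. Constants $c,C$ may depend on $\eta$, $\mathcal M$ and the periods, and may change from line to line. Put
$$J=\lfloor\log N/(\log\log N)^2\rfloor,\qquad r=(\log N)^{1/2-\eta}.$$
Primes now refer to the fitted model. Since $\Sigma\succeq I/M$, Fact 2 bounds all derivatives of $G$ on $\mathbb R^d$, uniformly over $\mathcal M$.

### Step 1: sampling error

We have $\operatorname{Var}v^j\le CL$. So $E[(1+\bar y^j[0]^2)e^{2v^j}]\le CN^{1/2}$ when $c_0$ is small.

Let $\hat\Phi$ and $\hat D$ be the sample means of $\bar y[0]e^v$ and $e^v$, with expectations $\Phi$ and $D$. Then $D\ge1$ and $|\Phi|\le MD$. Splitting according to whether $|\hat D-D|\le\frac12$ gives
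$$|\hat K-\Phi/D|\le C\big(|\hat\Phi-\Phi|+|\hat D-D|\big).$$
The right-hand side has expectation $O(N^{-1/4})$.

Truncating $\phi$ changes $\rho*\phi$ by $O(e^{-L/M})$ on $[0,\max_iT_i]$. By (2), $|\Phi/D-K|\le CN^{-c}$. In the same way, $E\|\hat S-S\|\le CN^{-c}$.

By Markov's inequality and step 3 of the algorithm, with probability at least $1-CN^{-c}$,
$$\|K-K'\|_{L^1}+\|S-S'\|\le CN^{-c}.\tag{8}$$
Since $\mathcal E\le4M^2$ always, we may assume (8).

### Step 2: analytic continuation

**Lemma 5.** *Let $F$ be entire on $\mathbb C^n$, with $|F(z)|\le C_1e^{C_1|z|^2}$ and $\int_{[-1,1]^n}|F|\le CN^{-c}$. Then $|F(z)|\le Ce^{-J}$ for $|z|\le c\sqrt J$.*

*Proof.* By Cauchy's estimate, the homogeneous part of $F$ of degree $j$ is at most $C_1e^J(|z|\sqrt{C_1/J})^j$. The parts with $j\ge J$ therefore sum to $O(e^{-J})$ for $|z|\le e^{-2}\sqrt{J/C_1}$. On the cube they sum to at most $(C/\sqrt J)^J$.

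Let $f$ be the sum of the remaining parts. Since $N^{-c}\le J^{-J}$, its $L^1$ norm on the cube is at most $(C/\sqrt J)^J$. The Legendre polynomials satisfy $|P_k|\le1$ on $[-1,1]$ and $|P_k(z)|\le(1+2|z|)^k$. Expanding $f$ in their products gives
$$|f(z)|\le(C(1+|z|))^J\|f\|_{L^1}.$$
This is at most $e^{-J}$ for $|z|\le c\sqrt J$. ∎

By (8) and Fact 2, the lemma applies to $(H-H')(Su,w)$. So $H-H'$ and $G-G'$ are $O(e^{-J})$ on complex balls of radius $2\ell$, where $\ell=c\sqrt J\ge r^{1+\eta}$.

From now on a function of $\xi$ also denotes the Fourier multiplier with that symbol. Put
$$\sigma=\xi^\top\Sigma\xi,\qquad X_k=\int_0^{T_0}(\xi^\top A(t)\xi)^kdt.$$
Then $G=e^{-\sigma/2}g$. By (3),
$$(X_k-X_k')G=(-1)^kT_0(\nabla_\mu\cdot\nabla_w)^k(H-H')\big|_{w=0}+X_k'(G'-G).$$
Cauchy's estimates on polydiscs of radius one give
$$|(X_k-X_k')G(\mu)|\le C^{k+1}(2k)!\times\begin{cases}e^{-J},&|\mu|\le\ell,\\1,&\mu\in\mathbb R^d.\end{cases}\tag{9}$$

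### Step 3: localised filters

Choose $\kappa<1$ with $\kappa(1+\eta/2)>1$. Let $\psi$ equal $1$ on $|\xi|\le1$, vanish on $|\xi|\ge2$, and satisfy the Gevrey bounds $|\partial^\gamma\psi|\le C^{|\gamma|+1}(\gamma!)^{1/\kappa}$. Put $\psi_B=\psi(\cdot/B)$ and $\chi_B=\psi_B-\psi_{B/2}$.

Let $\zeta$ be $\psi_B$ or $\chi_B$. Suppose $\Psi$ is holomorphic, with $|\Psi|\le\Lambda$, on the complex $cB$-neighbourhood of the support of $\zeta$. By Cauchy's estimates, $(\zeta\Psi)(B\xi)$ satisfies Gevrey bounds of the same order, multiplied by $\Lambda$.

Integrating by parts $n$ times and optimising over $n$ bounds the kernel of $\zeta\Psi$ by $C\Lambda B^de^{-c(B|x|)^\kappa}$. Hence, for bounded $F$ and $|x|\le\ell/2$,
$$|\zeta\Psi F(x)|\le C\Lambda\Big(\sup_{|\mu|\le\ell}|F(\mu)|+e^{-c(B\ell)^\kappa}\|F\|_\infty\Big).\tag{10}$$

### Step 4: deconvolution by frequency bands

Let $B$ range over $r,r/2,r/4,\dots$, and let $B_0$ be the member of this sequence in $[r^{\eta-1},2r^{\eta-1})$. Then
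$$1=(1-\psi_r)+\psi_{B_0}+\sum_{B_0<B\le r}\chi_B.$$
We bound each piece of $g'-g$ on $|x|\le\ell/2$.

*High frequencies.* The kernel of $\psi$ has integral one and vanishing higher moments. So $(1-\psi_r)(g'-g)=O(r^{-\alpha})$.

*Low frequencies.* By (10), $\psi_{B_0}(g-G)=\psi_{B_0}(1-e^{-\sigma/2})g=O(B_0^2)$. The same holds for $g'-G'$. Also $\psi_{B_0}(G-G')=O(r^{-2})$, because $B_0\ell\ge r^\eta$.

*Middle bands.* Fix $B$, and put $s=r/B$ and $\lambda=sB^2=rB\in[r^\eta,r^2]$. On a complex $cB$-neighbourhood of the support of $\chi_B$, for $0\le t\le T_0$,
$$\operatorname{Re}\xi^\top A(t)\xi\ge cB^2t,\qquad\operatorname{Re}\sigma\ge cB^2,\qquad|\xi^\top A(t)\xi-\sigma t|\le CB^2t^3.$$
The last bound holds because $A(t)=\frac12\int_{-t}^t\rho$ and $\ddot\rho$ is bounded. Therefore
$$\Big|s\int_0^{T_0}e^{-s\xi^\top A(t)\xi}dt-\frac1\sigma\Big|\le Cs\int_0^\infty\lambda t^3e^{-c\lambda t}dt+s\int_{T_0}^\infty e^{-c\lambda t}dt\le\frac C{B^2\lambda^2}.$$
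The exponent $s\xi^\top A(t)\xi$ is $O(\lambda)$. Truncating the exponential series at order $n=\lceil C\lambda\rceil$, with $C$ large, adds an error $O(se^{-\lambda})$, which obeys the same bound. Define
$$P=s\sum_{k\le n}\frac{(-s)^k}{k!}(X_k-X_k'),\qquad z=\sigma'-\sigma-\sigma\sigma'P.$$
Since $z=\sigma\sigma'(1/\sigma-1/\sigma'-P)$, we obtain $|z|\le CB^2/\lambda^2=Cr^{-2}$.

Next, $e^{\sigma'/2}-e^{(\sigma+z)/2}=\Psi P$, where
$$\Psi=\tfrac12\sigma\sigma'\int_0^1e^{(\theta\sigma'+(1-\theta)(\sigma+z))/2}d\theta,\qquad|\Psi|\le Ce^{CB^2}\le Ce^{C\lambda}.$$
This gives the exact decomposition
$$\chi_B(g'-g)=\chi_B(e^{z/2}-1)g+\chi_Be^{\sigma'/2}(G'-G)+\chi_B\Psi\,(PG).$$

The first term is $O(r^{-2})$ by (10). Since $1\le s\le r^2$ and $n\le C\lambda$, (9) bounds $|PG|$ by $e^{C\lambda\log r}$ everywhere, with an extra factor $e^{-J}$ on $|\mu|\le\ell$. By (10), the last two terms are at most
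$$e^{C\lambda\log r}\big(e^{-J}+e^{-c(B\ell)^\kappa}\big).\tag{11}$$
Now $\lambda\log r=o(J)$ and $\log r\le\eta^{-1}\log\lambda$, while $B\ell\ge\lambda r^\eta\ge\lambda^{1+\eta/2}$. By the choice of $\kappa$, (11) is at most $e^{-\lambda}\le r^{-2}$.

There are $O(\log r)$ bands, so
$$\sup_{|x|\le\ell/2}|g'-g|\le C(r^{-\alpha}+r^{2\eta-2}).$$
The region $|x|>\ell/2$ contributes $O(e^{-cJ})$ to $\mathcal E$. Squaring and letting $\eta\downarrow0$ proves the upper bounds in (a) and (b).

### Step 5: Diophantine periods

Let $\vartheta=T_0/T_i$. For each $n$, Dirichlet's theorem gives coprime $p,q$ with $q\le n$ and $|q\vartheta-p|\le1/n$. The Diophantine condition forces $q\ge cn^{1/\nu}$. So the first $n$ multiples of $\vartheta$ are $Cn^{-1/\nu}$-dense modulo one.

For small $c_1>0$ we can therefore choose $O(LN^{c_1})$ pairs $(k,l)$, with $0\le kT_0\le N/2$, whose lags $\tau=kT_0-lT_i$ form an $N^{-c_1}$-net of $[0,L/2]$.

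For each pair, form the clipped weighted average of $\bar y[k]$ using $\phi=u+\frac s2\operatorname{sgn}(\cdot-lT_i)e_i$, restricted to windows within distance $L$ of $kT_0$. As in Step 1, it estimates
$$K_i(u,s,\tau)=\frac1{T_0}\int_\tau^{\tau+T_0}G(Su+sR(t)e_i)\,dt$$
with expected error $CN^{-c}$, where $c$ does not depend on $c_1$.

Add all the resulting $L^1$ discrepancies over $(u,s)\in[-1,1]^{d+1}$ to the criterion of Algorithm 1. Take $c_1$ small. With probability $1-CN^{-c}$, (8) still holds, and $\|K_i-K_i'\|_{L^1}\le CN^{-c}$ at every point of each net.

The derivatives of $K_i-K_i'$ up to order four are bounded. The Lipschitz bound makes $K_i-K_i'$ uniformly $O(N^{-c})$ on $[-1,1]^{d+1}\times[0,L/2]$. Interpolation between $C^0$ and $C^4$ gives the same for its third derivatives. Now
$$T_0\,\partial_s\partial_\tau^2K_i(u,0,\tau)=\nabla G(Su)^\top\big(\rho(\tau+T_0)-\rho(\tau)\big)e_i.$$
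Sum this over $\tau=0,T_0,2T_0,\ldots\le L/2$, and use the decay of $\rho$ and $\rho'$. We obtain $(\Sigma\nabla G-\Sigma'\nabla G')(Su)=O(N^{-c})$ on the cube.

Apply Lemma 5, take the divergence, and use the bound on $G-G'$. After decreasing the constant in $\ell$, the bounded function $(\sigma'-\sigma)G$ is $O(e^{-J})$ on $|\mu|\le\ell$.

Write $e^{\sigma'/2}-e^{\sigma/2}=\Psi\cdot(\sigma'-\sigma)$, where now $\Psi$ is entire and $|\Psi(\xi)|\le e^{C|\xi|^2}$. Then
$$\psi_r(g'-g)=\psi_re^{\sigma'/2}(G'-G)+\psi_r\Psi\,(\sigma'-\sigma)G.$$
By (10), on $|x|\le\ell/2$ this is bounded by (11) with $B=r$, and hence by $e^{-r^2}$. Only the high frequency error $O(r^{-\alpha})$ remains. This proves the upper bound in (c). ∎

## IV Lower Bounds in Theorem 3

On $\mathcal M$ we have $\mathcal E(\hat g)\ge c\int_{|x|\le1}(\hat g-g)^2$. By Le Cam's two-point bound, two models whose sample laws have divergence tending to zero give
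$$\mathcal E_N^*\ge c\int_{|x|\le1}(g-g')^2.$$
We use the noises of Lemma 3. The sample contains $O(N^2)$ target windows. Put $B=C_2\sqrt{\log N}$, with $C_2$ large. The models below lie in $\mathcal M$ when $M$ is large.

*Arbitrary periods.* Take $\rho=\rho'=\rho_0I$, $g=0$ and $g'=B^{-\alpha}\cos(Bx_1)$. We first show that $\operatorname{Var}(x_1(t)\mid\bar x)\ge c$ for all $t$.

Choose a smooth $h$ with $h(t)=1$ and with integral zero over every window of feature 1. This can be done by taking a bump at $t$ and subtracting bumps, away from $t$, inside the windows it meets. The support length and $C^2$ norm of $h$ can be bounded uniformly in $t$, so $\int|\hat h|^2/\hat\rho_0\le C$.

By the spectral representation, the closed linear span of $x_1$ contains a variable $Z$ with $\operatorname{Var}Z\le C$ and $E[Zx_1(\cdot)]=h$. It is independent of $\bar x$. Cauchy–Schwarz therefore gives $1\le C\operatorname{Var}(x_1(t)\mid\bar x)$.

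It follows that $|m'(t)|\le e^{-cB^2}$, while $m=0$. The divergence is $O(N^2e^{-cB^2})$, which tends to zero. Hence $\mathcal E_N^*\ge cB^{-2\alpha}$, which completes (a) and (c).

*A rational ratio.* Suppose $T_1/T_0$ is rational. Take the covariances from Section II for which $x_1^2$ and $x_1^2+\theta$ have equal conditional means $\bar m=\bar m'$. Let $f$ be smooth and compactly supported, with $|f|\le\frac12$ and $f(x)=x^2/4$ on $[-1,1]$. Put
$$g=f(x_1/B),\qquad g'=g+\frac{\theta}{4B^2}.$$
These differ from $x_1^2/(4B^2)$ and $(x_1^2+\theta)/(4B^2)$ only where $|x_1|>B$. Jensen's inequality and the Gaussian tail bound give $E(\bar m[k]-\bar m'[k])^2\le Ce^{-cB^2}$. The divergence again tends to zero, so $\mathcal E_N^*\ge cB^{-4}$. This completes (b). ∎

## V Proofs for Section 5

*Proof of Theorem 4.* In the spatial version of (2), take
$$\phi(t)=u+\tfrac12\sum_j\operatorname{sgn}(t_j)w_j+\mathbf 1\{t\ge0\}w_0.$$
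Then $\rho*\phi=Su+\sum_jR_j(t_j)w_j+R_0(t)w_0$. Here $R_j=\frac12\rho_j*\operatorname{sgn}$, and $R_0(t)$ is the integral of $\rho$ over the orthant below $t$.

As before, $S=S'$ and $G=G'$. As in (4), the integrals over the target cell of
$$(\xi^\top R_0(t)w_0)^{k_0}\prod_j(\xi^\top R_j(t_j)w)^{k_j}$$
agree modulo $\mathcal I$ in the two models.

Use the notation of Lemma 1, with $w$ near $\bar\xi_0$, and put $\beta_j=\xi^\top\rho_j(0)w$. The proof of that lemma, applied to coordinate $j$ alone, gives $[\beta_j]=[\beta_j']$.

Let $\nu_{j,s}(t_j)$ be $e^{-s\xi^\top R_j(t_j)w}$ divided by its integral over $[0,\tau_j]$. That integral has the same class in both models. By (5), it is non-zero near $\xi_0$ for large $s$. So the function
$$\Phi_s=\int_{\rm cell}\xi^\top R_0(t)w_0\prod_js\big(\nu_{j,s}-\nu_{j,2s}\big)(t_j)\,dt$$
also has the same class in both models.

Each factor in the product has integral zero. The function $R_0(t)$ differs from $\int_{[0,t]}\rho$ by a sum of terms, each independent of some coordinate. We may therefore replace $R_0(t)$ by $\int_{[0,t]}\rho$. Rescaling $t$ by $1/s$ as in (5) gives
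$$\Phi_s\longrightarrow\xi^\top\Sigma w_0\prod_j\frac1{2\beta_j},$$
uniformly near $\xi_0$. Hence $[\xi^\top\Delta w_0]=0$. The rest of Lemma 1, and the proofs of parts (a) and (b), are unchanged. ∎

*Proof of Proposition 5.* Let $\varphi\ne0$ be smooth, even, positive definite and supported in $[-\frac14,\frac14]$. Then $\varphi^{(4)}$ is positive definite. Its primitive $\varphi^{(3)}$ is positive just to the right of zero. It is negative somewhere on $(0,\frac14)$, since $\int_0^\infty t\varphi^{(3)}(t)\,dt=0$.

Let $\rho=\varrho+\lambda\varphi^{(4)}$, with the largest $\lambda$ for which $A\ge0$ on $[0,\infty)$. Then $A(t_1)=\rho(t_1)=0$ for some $t_1\in(0,\frac14)$.

For small $\delta>0$, define an odd function $A'$ by
$$A'(t+\delta A(t))=A(t)\quad\text{for }0\le t\le t_1,\qquad A'=A\quad\text{on }[t_1,\infty).$$
Let $\rho'$ be its derivative. Then $\rho'(0)=\rho(0)/(1+\delta\rho(0))<\rho(0)$.

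The even function $\rho'-\rho$ is continuous, is supported in $[-t_1,t_1]$, and has $C^2$ norm $O(\delta)$ on $[0,t_1]$. Two integrations by parts bound its Fourier transform by $C\delta(1+\omega^2)^{-1}$. Since $\hat\rho\ge\hat\varrho$, the function $\rho'$ is a covariance for small $\delta$. Also $S'=S>0$.

For every continuous $F$, a change of variables gives
$$\int_0^{t_1}F(A')=\int_0^{t_1}F(A)(1+\delta\dot A)=\int_0^{t_1}F(A),$$
because $A(0)=A(t_1)$. With $g'=\Gamma_\theta g$ we have $G'=G$. The argument following (7) now applies to every $G$, and Lemma 3 makes the two models equivalent. ∎
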